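# Short Proofs of the Separating Plane Guarantees for Formation Reconfiguration

Claude

*Autonomous unpublished manuscript*

In this paper, short proofs are given for the two results that support the convex reconfiguration algorithm of Açıkmeşe, Scharf, Murray, and Hadaegh. The main result concerns linear relative dynamics in deep space or near a circular orbit, with constant control over a time step. It states that three convex constraints keep a pair of spacecraft separated throughout the step. We derive it from one conserved quantity and one concave function, without solving the equations of motion. The deep space case is proved exactly as originally stated. The orbital case is proved with corrected coefficient formulas, and a counterexample shows that it is false with the printed ones. The second result states that separating planes whose normals obey a sign condition are mutually consistent. It is proved by writing down a feasible configuration.

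## I. Introduction

Reconfiguration guidance moves a spacecraft formation from one geometry to another while keeping its members apart (see [1] for a survey). In [2] this task is posed as a second order cone program by assigning a separating plane to each pair of spacecraft at each time step. That paper has two mathematical results. The main one, its Lemma 1, gives constraints at the sample times that exclude collisions between them. Its Lemma 2 gives a condition under which the planes of all pairs can be respected at once.

Several methods are available for enforcing a constraint between samples. In [2] the trajectory is written in closed form, with the derivation omitted, as a quadratic plus a bounded oscillation. The quadratic is then minimized by cases, according to the sign of its curvature and the location of its vertex. In [3, 4] trajectories are piecewise polynomial, and separation follows from the convex hull property of B-spline or Bernstein coefficients. In [5] obstacles are enlarged by a margin computed from velocity and acceleration bounds. The orbital model is that of Clohessy and Wiltshire [6], and its motion under constant thrust is studied in [7]. For the consistency result, the only earlier proof known to us is that of [2], which combines Farkas' lemma with an induction on the dual variables.

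We keep from [2] the idea of removing the oscillation and bounding it by its amplitude. However, we obtain this bound by differentiation, and we replace the minimization by a comparison with a concave function. Such comparisons are standard in the theory of maximum principles [8]. For the consistency result we use successive powers of one parameter, a device familiar from perturbation methods in linear programming [9].

In summary, this paper makes three contributions. First, the inter-sample guarantee for piecewise constant control is reduced to a short differentiation and a single chain of inequalities, common to deep space and circular orbit. Second, the consistency result is proved by one substitution, with no duality or induction. Third, the orbital coefficients in Eq. (22) of [2] are corrected. This correction is the only change to the statements. It is necessary, and the corrected coefficients are the ones that the argument of [2] itself requires.

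Section II proves the inter-sample guarantee, and Section III proves the consistency result. Section IV gives the counterexample to the printed coefficients, and Section V concludes. Throughout, $\|\cdot\|$ is the Euclidean norm, a dot denotes a time derivative, and $a^+=\max\{a,0\}$.

## II. Collision Avoidance Between Time Samples

### A. Formulation of the Dynamics and Constraints

Consider $N$ spacecraft with positions $r_j\in\mathbb R^3$ and control accelerations $u_j\in\mathbb R^3$. Each position $r=[x,y,z]^T$ and its control $u=[u_x,u_y,u_z]^T$ obey

$$
\ddot x=3\omega^2x+2\omega\dot y+u_x,\qquad
\ddot y=-2\omega\dot x+u_y,\qquad
\ddot z=-\omega^2z+u_z, \tag{1}
$$

where $\omega=0$ in deep space and $\omega>0$ near a circular orbit. By linearity, the relative position $r_{ij}=r_j-r_i$ also obeys (1), with control $u_j-u_i$. The separating plane constraints are

$$
c_{ij}^Tr_{ij}\ge R_{ij},\qquad 1\le i<j\le N. \tag{2}
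$$

For unit normals $c_{ij}$, they imply the required distance bounds $\|r_{ij}\|\ge R_{ij}$.

Fix a normal $c=[c_x,c_y,c_z]^T$ and a control value $\eta=[\eta_x,\eta_y,\eta_z]^T$. The inter-sample constraints involve a constant $\alpha$ and functions $\beta_1,\beta_2,\gamma,b$ of the state. For $\omega=0$, let

$$
\alpha=c^T\eta,\qquad \beta_1=\beta_2=0. \tag{3}
$$

For $\omega>0$, let

$$
\alpha=-3c_y\eta_y,\qquad
\beta_1=c^T\begin{bmatrix}p\\ 2q\\ z-\eta_z/\omega^2\end{bmatrix},\qquad
\beta_2=c^T\begin{bmatrix}q\\ -2p\\ \dot z/\omega\end{bmatrix}, \tag{4}
$$

where

$$
p=-3x-\frac{2\dot y}{\omega}-\frac{\eta_x}{\omega^2},\qquad
q=\frac{\dot x}{\omega}-\frac{2\eta_y}{\omega^2}.
$$

In both cases, let

$$
\gamma=c^Tr-\beta_1,\qquad b=\sqrt{\beta_1^2+\beta_2^2}. \tag{5}
$$

We write $\gamma(\tau)$, $b(\tau)$, and so on for their values along a trajectory at time $\tau$.

### B. Guarantee for the Discretized Problem

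The following is Lemma 1 of [2], with the orbital coefficients corrected.

**Lemma 1** *Let $\omega\ge0$, $\Delta t>0$, $R\in\mathbb R$, and $c\in\mathbb R^3$. Suppose that $r$ obeys (1) with $u=\eta$ on $[t,t+\Delta t)$, and that, with the definitions (3)–(5),*

$$
\gamma(t)-\tfrac12\alpha\Delta t^2\ge R+b(t),\qquad
c^Tr(t)\ge R+2b(t),\qquad
c^Tr(t+\Delta t)\ge R+2b(t). \tag{6}
$$

*Then $c^Tr(\tau)\ge R$ for all $\tau\in[t,t+\Delta t]$.* ◇

**Remark 1** For $\omega=0$, the conditions (6) read

$$
c^T\left[r(t)-\tfrac12\Delta t^2\eta\right]\ge R,\qquad c^Tr(t)\ge R,\qquad c^Tr(t+\Delta t)\ge R,
$$

which is Eq. (20) of [2]. For $\omega>0$, they are its Eq. (21). For fixed $c$, the quantities $\alpha,\beta_1,\beta_2,\gamma$ are linear in the state and control, so (6) consists of linear or second order cone constraints. ◇

**Proof:** We first check that, during the time step,

$$
c^T\ddot r=\alpha-\omega^2\beta_1,\qquad \dot\beta_1=\omega\beta_2,\qquad \dot\beta_2=-\omega\beta_1. \tag{7}
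$$

This is immediate for $\omega=0$. For $\omega>0$, the equations (1) can be rewritten as

$$
\ddot x=-\omega^2p,\qquad \ddot y=-3\eta_y-2\omega^2q,\qquad \ddot z=-\omega^2(z-\eta_z/\omega^2),
$$

which gives the first identity. The other two follow by differentiating (4), since

$$
\dot p=-3\dot x-2\ddot y/\omega=\dot x-2\eta_y/\omega=\omega q,\qquad \dot q=\ddot x/\omega=-\omega p.
$$

By (7), $b$ is constant and $\ddot\gamma=\alpha$. Hence

$$
f(\tau)=\gamma(\tau)-\tfrac12\alpha^+(t+\Delta t-\tau)^2
$$

is concave, because $\ddot f=\alpha-\alpha^+\le0$. Using $|c^Tr-\gamma|=|\beta_1|\le b$ in the first and last steps, we obtain

$$
\begin{aligned}
c^Tr(\tau)+b\ \ge\ \gamma(\tau)\ \ge\ f(\tau)\ &\ge\ \min\{f(t),\,f(t+\Delta t)\}\\
&=\ \min\left\{\gamma(t)-\tfrac12\alpha\Delta t^2,\ \gamma(t),\ \gamma(t+\Delta t)\right\}\ \ge\ R+b,
\end{aligned}
$$

where the three entries of the last minimum are bounded by the three conditions in (6), in order. ■

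**Remark 2** Suppose that the controls are constant on each time step, and that (6) holds on each step for each pair, with $r=r_{ij}$, $\eta=u_j-u_i$, $R=R_{ij}$, and a unit normal $c$. Then Lemma 1 gives $\|r_{ij}\|\ge c^Tr_{ij}\ge R_{ij}$ at all times. Thus, with the coefficients (3)–(5), every feasible solution of the cone program of [2] (its Problem 2) is collision free. ◇

**Remark 3** One can also adapt the Bernstein method [3, 4] to this lemma, by extracting the quadratic part of the trajectory, changing its basis, and bounding its three coefficients. In deep space that argument is also short. The proof above needs neither the polynomial nor the change of basis, since it uses $\ddot\gamma=\alpha$ only through $\ddot\gamma\le\alpha$. For this reason, when $\omega=0$ the same chain of inequalities covers any bounded measurable control with $c^Tu(\tau)\le c^T\eta$ on the step. ◇

## III. Consistency of the Separating Planes

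In this section, we consider the constraints (2) at a single sample time. The unknowns are $r_{12},\dots,r_{1N}$, and $r_{ij}=r_{1j}-r_{1i}$ for $i\ge2$. The following is Lemma 2 of [2].

**Lemma 2** *Let $c_{12},\dots,c_{1N}\in\mathbb R^3$ be unit vectors, and suppose that*

$$
c_{1i}^Tc_{ij}<0,\qquad 2\le i<j\le N. \tag{8}
$$

*Then the inequalities (2) have a solution, for any values of the $R_{ij}$.* ◇

**Proof:** Take $r_{1j}=s^{N+1-j}c_{1j}$. Then $c_{1j}^Tr_{1j}=s^{N+1-j}$ and, for $2\le i<j\le N$,

$$
c_{ij}^Tr_{ij}=\left(-c_{1i}^Tc_{ij}\right)s^{N+1-i}+\left(c_{1j}^Tc_{ij}\right)s^{N+1-j}.
$$

By (8), every left side in (2) is a nonconstant polynomial in $s$ with positive leading coefficient. Hence (2) holds for all large $s$. ■

**Remark 4** The construction can be made quantitative. Suppose that all normals are unit vectors, that $c_{1i}^Tc_{ij}\le-\delta$ in (8) with $0<\delta\le1$, and that $0<R_{ij}\le\bar R$. Then $r_{1j}=s_jc_{1j}$ with $s_j=\bar R(2/\delta)^{N-j}$ is feasible. Indeed, $c_{1j}^Tr_{1j}=s_j\ge\bar R$, and $c_{ij}^Tr_{ij}\ge\delta s_i-s_j\ge s_j$ for $2\le i<j$. As in [2], this concerns only the geometry of the planes, and not whether the configuration can be reached with bounded control. ◇

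## IV. Correction of the Orbital Coefficients

This section explains why (4) and (5) replace Eq. (22) of [2] when $\omega>0$. It is not used in the proofs above.

### A. Identification of the Coefficients

Integrating (7) gives, for $0\le s\le\Delta t$,

$$
c^Tr(t+s)=\gamma(t)+\dot\gamma(t)s+\tfrac12\alpha s^2+\beta_1(t)\cos\omega s+\beta_2(t)\sin\omega s, \tag{9}
$$

where $\dot\gamma=c^T\dot r-\omega\beta_2$. Apart from a misprint in its last term, the expansion in the proof of [2] has this form, and that proof uses $\alpha,\gamma,\beta_1,\beta_2$ only as its coefficients. The functions $1,s,s^2,\cos\omega s,\sin\omega s$ are linearly independent on any interval of positive length, so the coefficients are unique. Lemma 1 is therefore precisely the statement that the argument of [2] addresses.

### B. Counterexample to the Printed Formulas

Let $K=4\omega^2x+2\omega y+\eta_x$. In our notation, the formulas printed in [2] are

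$$
\hat\alpha=-\tfrac32c_y\eta_y,\qquad
\hat\gamma=c^T\begin{bmatrix}K/\omega^2\\ 2K/\omega^3-2\dot x/\omega\\ \eta_z/\omega^2\end{bmatrix},
$$

$$
\hat\beta_1=c^T\begin{bmatrix}x-K/\omega^2\\ -2K/\omega^3+2\dot x/\omega\\ z-\eta_z/\omega^2\end{bmatrix},\qquad
\hat\beta_2=c^T\begin{bmatrix}K/\omega^3-\dot x/\omega\\ -2x+2K/\omega^2\\ \dot z/\omega\end{bmatrix},
$$

all evaluated at time $t$. (The last one is labeled $\beta_1$ a second time there.)

Let $R>0$ and $0<\omega\Delta t\le1$, a range that includes the orbital simulation of [2]. Choose

$$
c=[0,1,0]^T,\qquad r(t)=[0,R,0]^T,\qquad \dot r(t)=[0,-1,0]^T,\qquad \eta=[-2\omega R,\,M,\,0]^T.
$$

Then $K=0$, so $\hat\gamma=\hat\beta_1=\hat\beta_2=0$. With the printed coefficients, the conditions (6) become

$$
\tfrac34M\Delta t^2\ge R,\qquad y(t)\ge R,\qquad y(t+\Delta t)\ge R.
$$

By linearity, $y(t+\Delta t)$ is an affine function of $M$. Its slope is found from (9) with zero initial state and $\eta=[0,1,0]^T$, and equals

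$$
\frac{4(1-\cos\omega\Delta t)}{\omega^2}-\frac32\Delta t^2\ \ge\ \frac{\Delta t^2}{2}-\frac{\omega^2\Delta t^4}{6}\ >\ 0.
$$

All three conditions therefore hold for large $M$. However, $y(t)=R$ and $\dot y(t)=-1$, so $c^Tr<R$ immediately after time $t$.

Reading $y$ as a misprint for $\dot y$ in $K$ does not repair the formulas, since the same example then works with $\eta_x=2\omega$.

## V. Conclusions

In this paper, we gave elementary proofs of both guarantees in [2]. Under piecewise constant control, separation between samples follows from a conserved amplitude and the fact that a concave function on an interval is smallest at an endpoint. The argument holds for every step length, in deep space as originally stated and in circular orbit with the corrected coefficients. Under the sign condition (8), consistency of the planes follows by placing the spacecraft at geometrically scaled distances from the first one.

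Implementations of the orbital constraints should use (4) and (5) in place of the printed formulas. Elliptical reference orbits are not covered here, and finding a comparable argument for them is a natural next problem.
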